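# INFORMATION LOST BY TWO-STEP ESTIMATION OF A LARGE SCATTER MATRIX UNDER T-DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-step estimators of a structured scatter matrix first replace the $N$ observations by the unstructured maximum likelihood estimate. We determine what this reduction loses, over all decision problems with bounded loss, by computing its Le Cam deficiency. The data are zero mean complex t-distributed with a fixed, known degree of freedom, the dimension $m$ tends to infinity, and $N/m\to\infty$. For every structure spanning $o(m^2)$ dimensions, the deficiency tends to zero, with no assumption on conditioning. Without structure, its limit is an explicit function of $\lim N/m^2$, expressed through the Marčenko–Pastur law, and it vanishes if and only if $N/m^2\to\infty$. When $N=O(m^2)$, we also find, to first order, how many extra observations repair the loss: $N/m$ if $N\le m^2$, and $2\sqrt N-m$ if $N\ge m^2$.

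***Index Terms*—** Structured scatter matrix, t-distribution, extended invariance principle, asymptotic sufficiency, Le Cam deficiency.

## 1. INTRODUCTION

Scatter matrices in array processing are often structured, and the data are often heavy-tailed. For t-distributed data, Mériaux, Ren, El Korso, Breloy and Forster [1] compute the unstructured Maximum Likelihood (ML) estimate $\widehat R$ and then fit a convex structure to it. In fixed dimension, the result asymptotically attains the Cramér–Rao bound.

Like other methods based on the extended invariance principle [2, 3], this one discards the observations after the first step. For Gaussian data this is harmless, because the sample covariance is sufficient. Under the t-distribution, $\widehat R$ is not sufficient, and fixed-dimensional theory does not say what is lost for a large array.

We answer this question for fixed, known degree of freedom, $m\to\infty$ and $N/m\to\infty$. The loss is measured by the deficiency, which is the total variation error with which the raw sample can be simulated from $\widehat R$.

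- **With structure (Theorem 1).** If the structure spans $o(m^2)$ dimensions, the deficiency tends to zero. Every procedure based on the raw data is then asymptotically matched, under any bounded loss, by a randomized two-step procedure.
- **Without structure (Theorem 2).** Let $N/m^2\to\kappa\in[0,\infty]$, and compute $\widehat R$ from $N+k$ observations, where $km/N\to a<\infty$. Its deficiency relative to $N$ raw observations tends to
$$\operatorname{erf}\Big(\tfrac14\Big[\int(1-a-\lambda)_+^2\,\nu_\kappa(d\lambda)\Big]^{1/2}\Big),$$
where $\nu_\kappa$ is the Marčenko–Pastur law.

Section 2 discusses earlier work, and Section 3 gives the setting. Section 4 describes two algorithms that rebuild a sample from $\widehat R$. Section 5 analyzes them and proves the matching lower bound. Section 6 evaluates the results in particular cases.

Throughout, $A^*$ is the conjugate transpose, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{op}$ is the operator norm. The space of $m\times m$ Hermitian matrices, with $\langle A,B\rangle=\mathrm{Tr}(AB)$, is $\mathbb H$. Its traceless subspace is $\mathbb H_0$, and $(A)_0$ is the traceless part of $A$. The identity of $\mathbb H$ is $\mathcal I$, and the projection on $\mathbb H_0$ is $\mathcal I_0$. Operators on $\mathbb H_0$ are extended by zero to $\mathbb H$, and $v\otimes v$ is the operator $H\mapsto\langle v,H\rangle v$.

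The group of lower triangular matrices with positive diagonal is $\mathbb T$, and $\mathrm{chol}(\Sigma)\in\mathbb T$ is the Cholesky factor. The sample covariance of $n$ independent $\mathbb C\mathcal N(0,\Sigma)$ vectors has law $\mathcal W(n,\Sigma)$. A random Hermitian matrix is *invariant* if unitary conjugation preserves its law. Total variation (TV) takes values in $[0,1]$. Matrix remainders are measured in Frobenius norm.

## 2. RELATION TO PRIOR WORK

In fixed dimension, asymptotic sufficiency of efficient estimators is classical [5]. So is Fisher's idea that the observed information carries what the ML estimate misses [6]. Barber and Janson [7] use approximate sufficiency for the multivariate t model and leave growing dimension open.

M-estimators of scatter are compared with Wishart matrices in fixed dimension in [8, 9]. In growing dimension, [10–13] give norm bounds and spectral limits for Tyler's and Maronna's estimators. These works describe the estimator itself. Sufficiency also depends on the law of the data given the estimator. We know of no earlier sufficiency threshold or limiting deficiency for a robust scatter estimator in growing dimension.

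Several of our tools are borrowed. Comparison with the covariance of the hidden Gaussian vectors appears in [9, 10], and localization by geodesic convexity in [13]. Simulating extra observations from a pilot estimate is a form of sample amplification [14]. Identifying a likelihood ratio from its second moment follows [15]. Lemma 5 uses an eigenfunction identity as in [16]. Adding noise to compare Gaussian experiments, and the Hunt–Stein reduction, are standard [17, 18].

## 3. BACKGROUND AND PROBLEM SETUP

### 3.1. Background on the complex t-distribution

Fix $d>0$ and put $p=m+d$. Let $Y=[y_1,\dots,y_N]$, with
$$y_n=\sqrt{d/\tau_n}\,R^{1/2}x_n,\qquad x_n\sim\mathbb C\mathcal N(0,I),\quad \tau_n\sim\mathrm{Gamma}(d,1),$$
all variables being independent. For $N>m$, the ML estimate $\widehat R_N=\widehat R(Y)$ is almost surely the unique positive definite solution [19] of
$$\widehat R=\frac pN\sum_n\frac{y_ny_n^*}{d+y_n^*\widehat R^{-1}y_n}.\tag{1}$$
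It is equivariant: $\widehat R(AY)=A\widehat R(Y)A^*$ for invertible $A$.

### 3.2. Problem setup

Let $\mathscr S$ be a set of positive definite matrices, and let $\dim\mathscr S$ be the dimension of its real linear span. Define
$$\delta_{\mathscr S}(N',N)=\inf_{\mathsf K}\sup_{R\in\mathscr S}\mathrm{TV}\big(\mathsf K(\widehat R_{N'}),\,Y\big),$$
where $\mathsf K$ ranges over randomized maps that do not depend on $R$. For any loss in $[0,1]$, any procedure based on $Y$ can be matched by one based on $\widehat R_{N'}$, up to $\delta_{\mathscr S}$ in risk, at every $R\in\mathscr S$. By Le Cam's randomization criterion, no smaller number has this property [4, 17]. We drop the subscript when $\mathscr S$ contains all positive definite matrices.

We always assume that $m\to\infty$ and $N/m\to\infty$. Passing to subsequences, we also assume that $N/m^2\to\kappa\in[0,\infty]$.

For $0<\kappa<\infty$, the law $\nu_\kappa$ has mass $(1-\kappa)_+$ at zero and density
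$$\frac{\kappa}{2\pi\lambda}\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}\quad\text{on }[\lambda_-,\lambda_+],\qquad\lambda_\pm=(1\pm\kappa^{-1/2})^2.$$
The laws $\nu_0$ and $\nu_\infty$ are the point masses at $0$ and at $1$.

### 3.3. Known results

**(F1)** [20] If $V$ is Haar on $U(m)$ and $f$ is $L$-Lipschitz in Frobenius norm, then $\Pr(|f(V)-\mathbb Ef(V)|>x)\le2e^{-cmx^2/L^2}$, with $c>0$ universal.

**(F2)** [21] Independent vectors $e_n\in\mathbb R^j$, $j\ge2$, of norm at most one satisfy $\mathbb E\|\sum e_n\otimes e_n\|_{op}=O(\|\mathbb E\sum e_n\otimes e_n\|_{op}+\log j)$.

**(F3)** [22] Suppose that $e\in\mathbb R^j$ satisfies $(e^TAe-\mathrm{Tr}A)/j\to0$ in probability whenever $\|A\|_{op}=O(1)$. If $N/j\to\kappa\in(0,\infty)$, the spectral distribution of the sample covariance of $N$ independent copies of $e$ tends to $\nu_\kappa$.

**(F4)** [18] The group $\mathbb T$ is solvable, hence amenable. There are therefore random $U_j\in\mathbb T$ with $\mathrm{TV}(U_jM,U_j)\to0$ as $j\to\infty$, for every $M\in\mathbb T$.

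## 4. PROPOSED ALGORITHMS

### 4.1. An exact factorization

Take $R=I$ and define
$$S=\frac1N\sum x_nx_n^*,\qquad\bar\tau=\frac1{Nd}\sum\tau_n,\qquad G=S/\bar\tau,$$
$$Z=G^{-1/2}Y,\qquad T=\widehat R(Z),\qquad Q=T^{-1/2}Z,\qquad w_n=(\tau_n+\|x_n\|^2)/p.$$
For any matrix $Q=[q_1,\dots,q_N]$ with $\widehat R(Q)=I$, put
$$u_n=\frac{q_n}{\sqrt{d+\|q_n\|^2}},\qquad v_n=(u_nu_n^*)_0,\qquad\mathcal K=\mathcal K(Q)=\frac pN\sum v_n\otimes v_n.$$
Equation (1) gives $\frac pN\sum u_nu_n^*=I$.

**Lemma 1.** The variables $S,\bar\tau,Z$ are independent, and the law of $Z$ is preserved by left unitary multiplication. The $pw_n$ are i.i.d. $\mathrm{Gamma}(p,1)$. The vector $w$ is independent of $Y$, and it is also independent of $Q$.

*Proof.* The matrix $(NS)^{-1/2}[x_1,\dots,x_N]$ is uniform among matrices with orthonormal rows and is independent of $S$. The ratios $\tau_n/\bar\tau$ are independent of $\bar\tau$. This proves the first sentence.

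Independence of $w$ and $Y$ is the independence of the sum and the ratio of two Gamma variables. Finally, $Q^*Q=Y^*\widehat R^{-1}Y$ is a function of $Y$, and rotating all the $x_n$ by a unitary $V$ sends $(Q,w)$ to $(VQ,w)$. Hence $w$ is independent of $Q$. ∎

Write $G_R=R^{1/2}GR^{1/2}$. By Lemma 1, $G_R^{1/2}Z$ has exactly the law of a t-sample with scatter matrix $R$.

### 4.2. Algorithm A: reconstruction with a structure

Put $n=N-\lceil N/m\rceil$, $n_0=\lfloor N/4\rfloor$, $n_1=n-2n_0$ and $n_2=N-2n_0$.

1. Draw $n$ vectors from the conditional law of a Gaussian sample given that its sample covariance is $\widehat R_N$. Split them into blocks of sizes $n_0,n_0,n_1$, with sample covariances $S_1,S_2,S_3$.
2. Let $\widetilde\Sigma$ minimize $\|S_1^{-1/2}(S_2-\Sigma)S_1^{-1/2}\|$ over $\Sigma\in\mathrm{span}\,\mathscr S$ with $S_1/2\preceq\Sigma\preceq2S_1$. Take $\widetilde\Sigma=S_1$ if this set is empty.
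3. With $\omega=\sqrt{n_1/n_2}$, set $M=\omega\,\mathrm{chol}(S_3)+(1-\omega)\,\mathrm{chol}(\widetilde\Sigma)$.
4. Set $\widetilde G=(n_0S_1+n_0S_2+n_2MM^*)/N$, and return $\widetilde G^{1/2}Z$ with a fresh $Z$.

### 4.3. Algorithm B: reconstruction without structure

Let $N'=N+k$, with $km/N\to a\in[0,\infty)$, and put $\beta=1-a$.

1. Draw a fresh $Z$ and compute $(Q,\mathcal K)$. If $\kappa=0$, use $(Z,0)$ in place of $(Q,\mathcal K)$.
2. Draw a centered Gaussian $D''\in\mathbb H_0$ with covariance $\mathcal K''=(\mathcal K-\beta\mathcal I_0/m)_+$. Set $\Sigma''=I+D''/\sqrt{N'}$, or $\Sigma''=I$ if that matrix is not positive definite.
3. Return $\widehat R_{N'}^{1/2}\,V\,\Sigma''^{1/2}Q$, with $V$ an independent Haar unitary.

## 5. ASYMPTOTIC PERFORMANCES

Set
$$\eta=m^{-1/4}+\sqrt{m/N}\quad(\kappa=0),\qquad\eta=(\log m)/m\quad(\kappa>0).$$
In both cases $\eta\to0$ and, for large $m$, $\eta\ge\max(1/m,m/N)$. In particular, the standard Wishart norm bound gives $\|G-I\|_{op}=O_P(\sqrt\eta)$.

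### 5.1. Expansion of the ML estimate

**Lemma 2.** We have $\|T-I\|_{op}=O_P(\sqrt\eta)$, $\|\mathcal K\|_{op}=O_P(\eta)$ and $\mathrm{Tr}\,\mathcal K=m+O(1)$. If $\kappa>0$, then $\|\mathcal K\|=O_P(1)$. The spectral distribution of $m\mathcal K$ tends to $\nu_\kappa$ in probability.

*Proof.* *Independent directions.* Let $\theta_n=x_n/\|x_n\|$, $e_n=(\theta_n\theta_n^*)_0$ and $\mathcal K_\theta=\frac mN\sum e_n\otimes e_n$. Since $\|e_n\|\le1$ and $\mathbb E\,e_n\otimes e_n=\mathcal I_0/(m(m+1))$,
$$\mathbb E\|\mathcal K_\theta-\mathcal I_0/(m+1)\|^2\le m^2/N.\tag{2}$$
Moreover, $\|\mathcal K_\theta\|_{op}=O_P(\eta)$. For $\kappa>0$, this follows from (F2). For $\kappa=0$, let $J$ be the off-diagonal part of the Gram matrix of the $e_n$. Counting closed walks with four, three and two distinct indices gives
$$\mathbb E\,\mathrm{Tr}J^4\le N^4m^{-6}+2N^3m^{-4}+N^2m^{-2},$$
and we use $\|\mathcal K_\theta\|_{op}\le\frac mN(1+\|J\|_{op})$.

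Let $E$ be any random matrix with $\|E-I\|_{op}=O_P(\sqrt\eta)$, and put $\phi_n=E\theta_n/\|E\theta_n\|$. With probability tending to one, for all $H\in\mathbb H_0$,
$$\frac mN\sum(\phi_n^*H\phi_n)^2\le32\langle E^*HE,\mathcal K_\theta(E^*HE)\rangle+\frac{32}m\langle H,EE^*-I\rangle^2\le O_P(\eta)\|H\|^2.\tag{3}$$

*Localization of $T$.* Take $E=G^{-1/2}$, so that $\phi_n$ is the direction of the column $z_n$ of $Z$. Put $\ell_n=x_n^*S^{-1}x_n$, $\tilde\tau_n=\tau_n/\bar\tau$ and $\alpha_n=\ell_n/(\ell_n+\tilde\tau_n)$. Then $\frac1N\sum\ell_n\phi_n\phi_n^*=I$ and $\frac1N\sum\tilde\tau_n=d$.

The variables $\ell_n/N\sim\mathrm{Beta}(m,N-m)$ and $\tilde\tau_n/(Nd)\sim\mathrm{Beta}(d,(N-1)d)$ are independent. Hence $c_n=p-\ell_n-\tilde\tau_n$ has $\mathbb Ec_n^2=O(m)$, and $\mathbb E(1-\alpha_n)^2=O(m^{-2})$. Consider
$$g=\frac pN\sum\alpha_n\phi_n\phi_n^*-I=\frac1N\sum\alpha_nc_n\phi_n\phi_n^*.$$
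By (3) and Cauchy–Schwarz, $\|(g)_0\|=O_P(\sqrt\eta)$. Since $\sum c_n=0$, we also have $\mathrm{Tr}\,g=-\frac1N\sum(1-\alpha_n)c_n=O_P(m^{-1/2})$. It follows that $\frac pN\sum\alpha_n(1-\alpha_n)\to d$ in probability.

Let $H=hI+H_0$, with $H_0\in\mathbb H_0$ and $h^2+\|H_0\|^2=1$. The normalized negative log-likelihood of $Z$ at $e^{-sH}$ is, up to a constant,
$$f(s)=-s\,\mathrm{Tr}H+\frac pN\sum\log(d+z_n^*e^{sH}z_n).$$
Uniformly in $H$, $f'(0)=\langle g,H\rangle=O_P(\sqrt\eta)$. Also,
$$f''(0)=\frac pN\sum\Big\{\alpha_n\big[\phi_n^*H_0^2\phi_n-(\phi_n^*H_0\phi_n)^2\big]+\alpha_n(1-\alpha_n)(h+\phi_n^*H_0\phi_n)^2\Big\}.$$
By (3), this is at least $\|H_0\|^2+dh^2/2-o_P(1)$.

Each term of $f''(s)$ is a variance under an exponentially tilted law. Therefore $f''(s)\ge e^{-2s\|H\|_{op}}f''(0)\ge e^{-3s}f''(0)$ for $s\ge0$. Thus $f'(s)>0$ beyond a radius $O_P(\sqrt\eta)$ that is common to all $H$. This proves the bound on $T$.

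*The operator $\mathcal K$.* Apply (3) with $E=T^{-1/2}G^{-1/2}$ to bound $\|\mathcal K\|_{op}$. The second quadratic form in (3) has rank one, so (2) and (3) bound $\|\mathcal K\|$ when $\kappa>0$. The numbers $\|u_n\|^2\le1$ have average $m/p$. This gives the trace estimate and $\frac1N\sum\|v_n-e_n\|^2=o_P(1)$.

By the Hoffman–Wielandt inequality for singular values, $m\mathcal K$ and $m\mathcal K_\theta$ have the same spectral limit. For $\kappa=0$, that limit follows from the rank, and for $\kappa=\infty$ it follows from (2). Otherwise (F3) applies to $me_n$. Indeed, a bounded quadratic form in $e_n$ is an $O(1)$-Lipschitz function of $\theta_n$, so its variance is $O(1/m)$. ∎

Write
$$T=t\,(I+D/\sqrt N),\qquad D\in\mathbb H_0,$$
and define
$$A=\frac p{\sqrt N}\sum(w_n-1)v_n,\qquad\Xi=\sqrt N\big(T^{1/2}(S-I)T^{1/2}\big)_0.$$
Given $Q$, the matrix $A$ is centered with covariance $\mathcal K$. Given $Z$, the matrix $\Xi$ is centered with covariance at most $\|T\|_{op}^2\mathcal I_0$. For $H\in\mathbb H_0$ with $\|H\|\le\sqrt N/4$, the Gamma and Wishart Laplace transforms give
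$$\log\mathbb E[e^{\langle A,H\rangle}|Q]\le\frac{\langle H,\mathcal KH\rangle}{2(1-\|H\|/\sqrt N)},\qquad\log\mathbb E[e^{\langle\Xi,H\rangle}|Z]\le4\|H\|^2,\tag{4}$$
the second bound holding when $\|T\|_{op}\le2$.

**Proposition 1.** We have $t=1+o_P(N^{-1/2})$ and
$$D=-A+\mathcal K\Xi+O_P(\eta\sqrt m),\qquad\|\mathcal K\Xi\|+\|D\|_{op}=O_P(\sqrt{\eta m}).\tag{5}$$
Let $\mathcal F$ be symmetric on $\mathbb H_0$, with $\|\mathcal F\|_{op}\le1$. Then
$$\langle D,\mathcal FD\rangle=\mathrm{Tr}(\mathcal F\mathcal K)+O_P(m\sqrt\eta)\quad\text{if }\mathcal F\text{ is a function of }Q,\tag{6}$$
$$\langle D,\mathcal FD\rangle=\mathrm{Tr}\,\mathcal F/m+O_P(m\sqrt\eta)\quad\text{if }\mathcal F\text{ is deterministic}.\tag{7}$$

*Proof.* Equip $\mathbb R^N$ with $\langle x,y\rangle_N=\frac1N\sum x_ny_n$ and the associated norm $|\cdot|_N$. Let $\mathcal VH=(\langle v_n,H\rangle)_n$. Then $\mathcal K=p\mathcal V^*\mathcal V$, $\mathcal V^*\mathbf 1=0$ and $\|\mathcal V\|_{op}=O_P(\sqrt{\eta/m})$.

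Put
$$b_n=\frac p{d+\|q_n\|^2},\qquad\rho_n=\frac{d+\|y_n\|^2}{d+\|q_n\|^2}=\bar\rho\,(1+\xi_n),\qquad\gamma=\bar\tau\bar\rho,$$
where $\bar\rho$ is the average of the $\rho_n$. The vectors $b$ and $\xi$ are functions of $Y$, and $\langle b,\mathbf 1\rangle_N=1$. Lemma 2 gives $\max|\xi_n|=O_P(\sqrt\eta)$ and $\gamma\to1$ in probability. Since $d/(d+\|y_n\|^2)\sim\mathrm{Beta}(d,m)$, it also gives $|b|_N=O_P(1)$.

Substituting $\tau_n/d=pw_n/(d+\|y_n\|^2)$ into the definitions of $S$ and $\bar\tau$ yields the exact identities
$$\gamma T^{-1}=\frac pN\sum\frac{w_n}{1+\xi_n}u_nu_n^*,\qquad\gamma=\frac1N\sum\frac{w_nb_n}{1+\xi_n}.\tag{8}$$

Let $\chi=1+\|D\|/\sqrt m+\sqrt N|t-1|$. The matrix $B=T^{1/2}GT^{1/2}$ satisfies
$$\bar\tau B=\big(t+O_P((Nm)^{-1/2})\big)I+(tD+\Xi)/\sqrt N.$$
Insert this into $\rho_n=1+u_n^*(B-I)u_n$, and use $\|u_n\|^2=m/p-d(b_n-1)/p$. We obtain
$$\gamma=1+\tfrac mp(t-1)+O_P((Nm)^{-1/2}),\qquad\sqrt N\xi=\gamma^{-1}\mathcal V(tD+\Xi)+e,\tag{9}$$
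with $|e|_N=O_P(\chi/m)$.

Conditioning on $Z$ gives
$$|\mathcal V\Xi|_N=O_P(1),\qquad\|\mathcal K\Xi\|=O_P(\sqrt{\eta m}),\qquad\langle\mathcal V^*b,\Xi\rangle=O_P(\sqrt{\eta/m}).$$
Therefore $\sqrt N|\xi|_N=O_P(\chi)$ and $\sqrt N\langle b,\xi\rangle_N=O_P(\sqrt\eta\,\chi)$.

Next write
$$\frac{w_n}{1+\xi_n}=1+(w_n-1)-\xi_n+r_n,\qquad r_n=\frac{\xi_n(\xi_n-w_n+1)}{1+\xi_n}.$$
Conditioning on $Y$ gives $\sqrt N|r|_N=O_P(\sqrt\eta\,\chi)$ and $\langle b,w-\mathbf 1\rangle_N=O_P((Nm)^{-1/2})$. The second identity in (8), together with (9), now gives
$$\sqrt N(|\gamma-1|+|t-1|)=O_P(\sqrt\eta\,\chi).\tag{10}$$
The traceless part of the first identity gives
$$-\frac\gamma t\Big(D+O\big(\|D\|_{op}\|D\|/\sqrt N\big)\Big)=A-\gamma^{-1}\mathcal K\Xi+O_P(\eta\sqrt m\,\chi).\tag{11}$$
Here $\|A\|=O_P(\sqrt m)$, and $\|D\|_{op}/\sqrt N=O_P(\sqrt\eta)$ by Lemma 2. Thus $\chi\le O_P(1)+o_P(1)\chi$, so $\chi=O_P(1)$. This proves the claim on $t$ and shows that $D=-A+O_P(\sqrt{\eta m})$.

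Apply (4) to $H=\pm\frac14\sqrt{m/\eta}\,(xx^*)_0$, for $x$ in a $1/4$-net of the unit sphere with at most $9^{2m}$ points. A union bound gives $\|A\|_{op}=O_P(\sqrt{\eta m})$. The same bound follows for $D$, and inserting it into (11) proves (5).

Given $Q$, the form $\langle A,\mathcal FA\rangle$ has mean $\mathrm{Tr}(\mathcal F\mathcal K)$. Its variance is $O(\|\mathcal K\|^2)=O_P(\eta m)$, because the $w_n$ have bounded kurtosis. This proves (6), and in particular $\|D\|^2=m+O_P(m\sqrt\eta)$.

Finally, $D$ is invariant. Given its spectrum, it is centered with covariance $\|D\|^2\mathcal I_0/(m^2-1)$. Then (F1), with Lipschitz constant $4\|D\|\|D\|_{op}$, proves (7). ∎

### 5.2. Wishart mixtures in Cholesky coordinates

For $H\in\mathbb H$, let $H^\triangledown$ be its strictly lower part plus half of its diagonal. Put $\mathrm{sym}X=X+X^*$ and
$$\Lambda_n=\mathrm{diag}\big(\sqrt{(n-j+1)/n}\big)_{j\le m},\qquad\zeta_n(M)=\sqrt n\,\mathrm{sym}(M-\Lambda_n).$$
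We call $\zeta_n(\mathrm{chol}\,W)$ the *$n$-coordinates* of $W$. They determine $W$. If $n=N(1+O(1/m))$, then
$$\zeta_N=\sqrt{N/n}\;\zeta_n+\text{a constant matrix of norm }O(\sqrt{m/N}).\tag{12}$$

**Lemma 3.** If $n\ge2m$, the $n$-coordinates of $\mathcal W(n,I)$ are within $O(\sqrt{m/n})$ in TV of $\mathcal N(0,\mathcal I)$.

*Proof.* In Bartlett's decomposition, the entries of $\sqrt n\,\mathrm{chol}\,W$ are independent. Those below the diagonal are $\mathbb C\mathcal N(0,1)$. The $j$th diagonal entry has density proportional to $x^{2i-1}e^{-x^2}$, where $i=n-j+1$. Its score relative to $\mathcal N(\sqrt i,1/4)$ is $(2(x-\sqrt i)^2-1)/x$, which has mean square $O(1/n)$. The Gaussian logarithmic Sobolev inequality bounds the total Kullback–Leibler divergence by $O(m/n)$. Pinsker's inequality concludes. ∎

For $C\in\mathbb T$, put $H_C=\sqrt N\,\mathrm{sym}(C-I)$. If $\|CC^*-I\|=O(\sqrt{m/N})$, then
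$$H_C=\sqrt N(CC^*-I)+O(\sqrt{\eta m})=\sqrt N(C^*C-I)+O(\sqrt{\eta m}).\tag{13}$$
Indeed, $\sqrt2\|C-I\|\le\|CC^*-I\|+\|C-I\|^2$. Continuity along the segment from $I$ to $CC^*$ then gives $\|C-I\|=O(\sqrt{m/N})$, and (13) follows.

**Lemma 4.** For every symmetric $\mathcal F$ on $\mathbb H$, there is a statistic $\Psi_{\mathcal F}$ with the following property. Let $L=\Lambda_N+\Omega^\triangledown/\sqrt N$, where $\Omega\sim\mathcal N(0,\omega^2\mathcal I)$ and $\omega^2=1+O(1/m)$. For every $C\in\mathbb T$,
$$\mathbb E\big|\Psi_{\mathcal F}(LC)-\langle\Omega,\mathcal F\Omega\rangle+\mathrm{Tr}\,\mathcal F-\langle H_C,\mathcal FH_C\rangle\big|=O\big(\|\mathcal F\|_{op}\sqrt\eta\,(m+\|H_C\|^2)\big),$$
uniformly in $C$ and $\mathcal F$. Another statistic $\Psi'_{\mathcal F}$ satisfies the same bound with $CL$ in place of $LC$.

*Proof.* Assume $\|\mathcal F\|_{op}=1$, and put $\Gamma=C-I$ and $h=\|H_C\|$. Then
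$$\zeta_N(LC)=\Omega+\mathcal E\Omega+H',\qquad\mathcal E\Omega=\mathrm{sym}(\Omega^\triangledown\Gamma),\qquad H'=\sqrt N\,\mathrm{sym}(\Lambda_N\Gamma).$$
We have $\|\mathcal E\|_{op}\le2h/\sqrt N$, $\|\mathcal E\|\le2h\sqrt{m/N}$ and $\|H'-H_C\|=O(hm/N)$.

Both $\mathcal E$ and $H'$ are linear in $\Gamma$, and $H'$ determines $\Gamma$. So there is $W\in\mathbb H$, not depending on $\Gamma$, with $\mathrm{Tr}(\mathcal F\mathcal E)=\langle W,H'\rangle$. Since $\|\mathcal F\|\le m$, it satisfies $\|W\|=O(m^{3/2}/\sqrt N)$. Define
$$\Psi_{\mathcal F}=\langle\zeta_N,\mathcal F\zeta_N\rangle-\mathrm{Tr}\,\mathcal F-2\langle W,\zeta_N\rangle.$$
On expanding, the error consists of the following terms.

| Term | Order in $L^1$ |
|---|---|
| $2\langle\Omega,\mathcal F\mathcal E\Omega\rangle-2\mathrm{Tr}(\mathcal F\mathcal E)$ | $h\sqrt{m/N}$ |
| $\langle\mathcal E\Omega,\mathcal F\mathcal E\Omega\rangle$ | $h^2m/N$ |
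| $2\langle\Omega+\mathcal E\Omega,\mathcal FH'-W\rangle$ | $(1+h/\sqrt N)(h+m^{3/2}/\sqrt N)$ |
| $\langle H',\mathcal FH'\rangle-\langle H_C,\mathcal FH_C\rangle$ | $h^2m/N$ |

Each is $O(\sqrt\eta(m+h^2))$. For $CL$, reverse the products in $\mathcal E$ and $H'$. ∎

Let $\mathcal C\succeq0$ be a deterministic operator on $\mathbb H_0$, with $\|\mathcal C\|=O(1)$ and $m\sqrt\eta\,\|\mathcal C\|_{op}\to0$. Call a random $\Delta\in\mathbb H_0$ *$\mathcal C$-regular* if there are events $\mathcal G$, of probability tending to one, with two properties.

- **(R1)** On $\mathcal G$, with deterministic bounds, $\|\Delta\|^2=O(m)$, $\|\Delta\|_{op}^2\le\sqrt\eta\,m$ and $\langle\Delta,\mathcal C\Delta\rangle=\|\mathcal C\|^2+o(1)$.
- **(R2)** For each fixed $c$, uniformly over $H\in\mathbb H_0$ with $\|H\|^2\le cm$,
$$\log\mathbb E[e^{\langle\Delta,H\rangle}1_{\mathcal G}]\le(\tfrac12+o(1))\langle H,\mathcal CH\rangle+o(1).$$

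**Lemma 5.** Let $\Delta\in\mathbb H_0$ be invariant, with $\|\Delta\|^2/m\to c_0<\infty$ in probability and $\|\Delta\|_{op}=O_P(\sqrt{\eta m})$. Then $\Delta$ is $(c_0\mathcal I_0/m)$-regular.

*Proof.* Only (R2) needs proof. Condition on a spectrum satisfying (R1), and view $f=\langle\Delta,H\rangle$ as a function on $U(m)$. It is centered, with variance $s^2=\|\Delta\|^2\|H\|^2/(m^2-1)=O(1)$.

Its Laplacian is $-2mf$, and its gradient has norm $\|\Delta H-H\Delta\|$. Put $g=\|\Delta H-H\Delta\|/\sqrt{2m}$ and $\psi(x)=\log\mathbb Ee^{xf}$. Integration by parts gives
$$\mathbb Eg^2=s^2,\qquad\psi'(x)=x\,\mathbb E_xg^2,$$
where $\mathbb E_x$ refers to the law tilted by $e^{xf}$.

By (F1), $\mathbb E\exp((g-\mathbb Eg)^2/\epsilon^2)\le2$ for some $\epsilon=O(\|\Delta\|_{op}\|H\|_{op}/m)=o(1)$. For $0\le x\le1$, the tilted law has relative entropy $x\psi'-\psi\le\mathbb E_xg^2$. The entropy inequality therefore gives
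$$(\mathbb E_xg^2)^{1/2}\le s+\epsilon\,(1+\mathbb E_xg^2)^{1/2}.$$
Hence $\mathbb E_xg^2\le s^2+o(1)$, and $\psi(1)\le s^2/2+o(1)$. ∎

**Proposition 2.** Let $\Delta$ be $\mathcal C$-regular, and suppose that $\kappa>0$ or that $\Delta$ is invariant. Then the $N$-coordinates of the mixture $\mathcal W(N,I+\Delta/\sqrt N)$ are within $o(1)$ in TV of $\mathcal N(0,\mathcal I+\mathcal C)$.

*Proof.* Condition on $\mathcal G$, and assume along a subsequence that $\|\mathcal C\|^2/2\to s^2$. Let $\ell$ be the likelihood ratio of the mixture to $\mathcal W(N,I)$, and let $\mathbb E_0$ denote expectation under the latter. A Gaussian integral gives, for independent copies $\Delta_1,\Delta_2$,
$$\mathbb E_0\ell^2=\mathbb E\det(I-\Delta_1\Delta_2/N)^{-N}\le\mathbb E\exp\big(\langle\Delta_1,\Delta_2\rangle+\|\Delta_1\Delta_2\|^2/N\big).$$

Every fixed exponential moment of $\|\Delta_1\Delta_2\|^2/N$ tends to one. If $\kappa>0$, this is because the variable is $O(\sqrt\eta\,m^2/N)=o(1)$. In the invariant case, given the spectra, $\|\Delta_1\Delta_2\|$ has mean square $O(m)$. By (F1), it is sub-Gaussian around its mean with variance parameter $o(m)$, and we use $m=o(N)$.

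By (R1) and (R2), $\limsup\mathbb Ee^{x\langle\Delta_1,\Delta_2\rangle}\le e^{x^2s^2}$ for fixed $x$. Hölder's inequality with $x\downarrow1$ now yields $\limsup\mathbb E_0\ell^2\le e^{s^2}$.

Let $\psi$ be $\Psi'_{\mathcal C}/2$ evaluated at the Cholesky factor. Under the mixture, that factor is $\mathrm{chol}(I+\Delta/\sqrt N)L$, with $L$ an independent Bartlett factor. Apply Lemmas 3 and 4, (13), and the central limit theorem for Gaussian quadratic forms. They show that $\psi$ tends in law to $\mathcal N(0,s^2)$ under $\mathcal W(N,I)$, and to $\mathcal N(s^2,s^2)$ under the mixture. Thus, for bounded continuous $h$ and $g\sim\mathcal N(0,s^2)$,
$$\limsup\mathbb E_0(\ell-h(\psi))^2\le\mathbb E\big(e^{g-s^2/2}-h(g)\big)^2.$$
The right side is arbitrarily small when $h$ is a high truncation of $x\mapsto e^{x-s^2/2}$.

The likelihood ratio of $\mathcal N(0,\mathcal I+\mathcal C)$ to $\mathcal N(0,\mathcal I)$ is bounded in $L^2$, and its logarithm is $\psi-s^2/2+o_P(1)$. It is therefore approximated in $L^1$ by the same $h(\psi)$. Since $h$ is bounded, Lemma 3 concludes. ∎

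We will also use three elementary comparisons.

- **(C1)** Changing $\Delta=O_P(\sqrt m)$ by $o_P(1)$ changes the mixture by $o(1)$ in TV. Indeed, the conditional Kullback–Leibler divergence is of the order of the squared change.
- **(C2)** A factor $1+o_P(N^{-1/2})$ that is independent of $\bar\tau$ can be absorbed into $\bar\tau$ at a cost $o(1)$ in TV. The laws of $\bar\tau$ for $N$ and for $N'\sim N$ are also within $o(1)$.
- **(C3)** Consider two centered product Gaussian laws with variance ratios $1+e_j$, where $\max|e_j|\to0$ and $\sum e_j^2\to\sigma^2$. Their log-likelihood ratio tends to $\mathcal N(\pm\sigma^2/4,\sigma^2/2)$ under the two laws, so their TV distance tends to $\operatorname{erf}(\sigma/4)$.

Finally, at $R=I$,
$$\widehat R_N=G^{1/2}TG^{1/2}\overset d=T^{1/2}GT^{1/2},\tag{14}$$
because both matrices are invariant and have the same eigenvalues.

### 5.3. Structured scatter matrices

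**Theorem 1.** Let $d>0$ be fixed, $m\to\infty$ and $N/m\to\infty$. If $\dim\mathscr S=o(m^2)$, then $\delta_{\mathscr S}(N,N)\to0$. Moreover, each of $Y$, $\widehat R_N$ and $G_R$ can be simulated from any other with TV error $o(1)$, uniformly over $R\in\mathscr S$.

*Proof.* The passages $G_R\to Y\to\widehat R_N$ are exact. It suffices to show that $\widetilde G$ in Algorithm A is close to $G_R$.

By (14), Proposition 1, (C2), Lemma 5 and Proposition 2, at $R=I$ the matrix $\widehat R_N$ is close in TV to $W/\bar\tau$. Here $W$ is independent of $\bar\tau$, and its $N$-coordinates are close to $\mathcal N(0,\mathcal I+\mathcal I_0/m)$. Since $N/n=1+1/m+o(1/m)$, Lemma 3, (12) and (C3) let us take $W\sim\mathcal W(n,I)$. Equivariance extends this approximation to every $R$, with the same error.

We may therefore condition on $\bar\tau$ and assume that Step 1 produces i.i.d. $\mathbb C\mathcal N(0,\Sigma)$ vectors, where $\Sigma=R/\bar\tau\in\mathrm{span}\,\mathscr S$.

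With probability tending to one, $\Sigma$ is feasible in Step 2. Projection on a convex set is a contraction. So $\|S_1^{-1/2}(\widetilde\Sigma-\Sigma)S_1^{-1/2}\|$ is at most the norm of the projection of $S_1^{-1/2}(S_2-\Sigma)S_1^{-1/2}$ on $S_1^{-1/2}(\mathrm{span}\,\mathscr S)S_1^{-1/2}$. Given $S_1$, that projection has mean square at most $4\dim\mathscr S/n_0$.

Put $C=\mathrm{chol}(\Sigma)^{-1}\mathrm{chol}(\widetilde\Sigma)$. The spectrum of $CC^*$ lies in $[1/4,4]$. Using $(x-1)^2\le x^2-1-2\log x$ on the diagonal, we get
$$\|C-I\|^2\le\mathrm{Tr}(CC^*)-m-\log\det(CC^*)=O_P(\dim\mathscr S/N).$$

Given $S_1,S_2$, Lemma 3 shows that $\mathrm{chol}(\Sigma)^{-1}M$ is close in TV to
$$\omega\Lambda_{n_1}+(1-\omega)C+\Omega^\triangledown/\sqrt{n_2},\qquad\Omega\sim\mathcal N(0,\mathcal I).$$
Since $1-\omega=O(1/m)$,
$$\sqrt N\,\|\omega\Lambda_{n_1}+(1-\omega)C-\Lambda_{n_2}\|=O_P\big(\sqrt{m/N}+\sqrt{\dim\mathscr S}/m\big)=o_P(1).$$
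By Lemma 3 again, we may replace $MM^*$ by a $\mathcal W(n_2,\Sigma)$ matrix independent of $S_1,S_2$. Then $\widetilde G\sim\mathcal W(N,\Sigma)$, which is the law of $G_R$ given $\bar\tau$. None of the bounds depends on $R$. ∎

### 5.4. Unstructured scatter matrices

**Theorem 2.** Let $d>0$ be fixed, $m\to\infty$, $N/m\to\infty$ and $N/m^2\to\kappa\in[0,\infty]$. Let $N'=N+k$, with $km/N\to a\in[0,\infty)$. Then
$$\delta(N',N)\to\operatorname{erf}(\sigma/4),\qquad\sigma^2=\int(1-a-\lambda)_+^2\,\nu_\kappa(d\lambda),$$
and Algorithm B attains this limit.

*Proof.* We write $T',t',D',\bar\tau'$ for the variables attached to the sample of size $N'$.

*Upper bound.* By equivariance, the error of Algorithm B does not depend on $R$, so take $R=I$.

Suppose first that $\kappa>0$. A true sample can be written $(G^{1/2}VT^{1/2})Q$, and the simulated one is $(\widehat R_{N'}^{1/2}V\Sigma''^{1/2})Q$. Given $Q$, the law of each left factor $M$ is preserved by left unitary multiplication. It is thus determined by the law of $M^*M$. By (14), it suffices to compare, given $Q$,
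$$\mathcal W(N,T)/\bar\tau\qquad\text{and}\qquad\mathcal W(N',\Sigma''^{1/2}T'\Sigma''^{1/2})/\bar\tau'.\tag{15}$$
For $\kappa=0$, we condition on $Z$ instead, and $T$ is replaced by $I$ in (15).

In both cases $\|D''\|=O_P(\sqrt m)$, and the net argument of Proposition 1 gives $\|D''\|_{op}=O_P(\sqrt{\eta m})$. Hence
$$\Sigma''^{1/2}T'\Sigma''^{1/2}=t^\circ(I+D^\circ/\sqrt{N'}),\qquad D^\circ=D'+D''+O_P(\eta\sqrt m),$$
with $D^\circ\in\mathbb H_0$ and $t^\circ=1+o_P(N^{-1/2})$. By (C2), it is enough to compare the two laws in (15) with all scalar factors removed.

If $\kappa=0$, then $D^\circ$ is invariant and satisfies Lemma 5 with $c_0=\max(1,a)$. By Lemma 3, Proposition 2 and (12), the two sets of $N$-coordinates are close to centered Gaussian laws with covariances
$$\mathcal I\qquad\text{and}\qquad\tfrac N{N'}\big(\mathcal I+\max(1,a)\,\mathcal I_0/m\big).$$
Now (C3) gives the limit $\operatorname{erf}(\beta_+/4)$, as required.

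Let $\kappa>0$, so that $\eta\sqrt m\to0$ and $m\eta^{3/2}\to0$. Discard the values of $Q$ for which $\|\mathcal K\|>c$ or $\|\mathcal K\|_{op}>c\eta$. Their probability is arbitrarily small for large $c$. Convergence in probability implies conditional convergence given $Q$, outside a set of vanishing probability. We may thus argue along a deterministic sequence of the remaining values of $Q$.

By (C1), replace $D$ by $-A+\mathcal K\Xi$, and replace $D^\circ$ by $D'+D''$. We check that both are regular.

- The first is $\mathcal K$-regular. Property (R1) follows from (5) and (6). For (R2), note that $\|\mathcal KH\|=O(\eta\sqrt m)\to0$ when $\|H\|^2=O(m)$. Combine the two bounds in (4) by Hölder's inequality, with the exponent on $A$ tending slowly to one.
- The second is $(\mathcal I_0/m+\mathcal K'')$-regular. Property (R1) follows from (5), (7) and the Gaussian mean and variance formulas for the terms involving $D''$. Property (R2) follows from Lemma 5 and independence.

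Proposition 2 and (12) reduce (15) to centered Gaussian laws with covariances
$$\mathcal I+\mathcal K\qquad\text{and}\qquad\tfrac N{N'}(\mathcal I+\mathcal I_0/m+\mathcal K'').$$
Along an eigenvector of $m\mathcal K$ in $\mathbb H_0$ with eigenvalue $\lambda$, their variance ratio is $1+(\beta-\lambda)_+/m+o(1/m)$, uniformly. Along $I$, it is $1+O(1/m)$. Lemma 2 and (C3) give the upper bound.

*Lower bound: reduction to a test.* Assume that $\sigma>0$, so that $0<\beta\le1$. Let $M'=\mathrm{chol}(\widehat R_{N'})$ under $R=I$. We claim that every test $\varphi$ with values in $[0,1]$ satisfies
$$\delta(N',N)\ge\mathbb E_I\varphi(Y)-\sup_{Y_0}\mathbb E\varphi(M'Y_0),\tag{16}$$
where $Y_0$ ranges over deterministic $m\times N$ matrices.

To see this, fix $m,N,N'$ and a map $\mathsf K$. Take $R=U_jU_j^*$, with $U_j$ from (F4). The input of $\mathsf K$ has Cholesky factor $U'=U_jM'$. Apply $\varphi(U_j^{-1}\,\cdot)$ to its output $Y'$. On a true sample, this test has mean $\mathbb E_I\varphi(Y)$. On $Y'$, it equals $\varphi(M'U'^{-1}Y')$. As $j\to\infty$, the pair $(U',M')$ approaches independence in TV. Under independence, $U'^{-1}Y'$ is independent of $M'$, which proves (16).

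*The test.* Given $Y$, put $M=\mathrm{chol}\,\widehat R(Y)$, $\mathcal K=\mathcal K(M^{-1}Y)$ and
$$\mathcal F=(\beta\mathcal I_0-m\mathcal K)_+,\qquad\epsilon=\eta^{1/4}.$$
Let $\varphi(Y)=1$ if the ML estimate exists uniquely and
$$|\mathrm{Tr}\,\mathcal F^2/m^2-\sigma^2|\le\epsilon_m,\qquad\Psi_{\mathcal F+\epsilon\mathcal I}(M)\le\mathrm{Tr}(\mathcal F\mathcal K)+m\sigma^2/2.\tag{17}$$
Otherwise let $\varphi(Y)=0$. By Lemma 2, we can choose $\epsilon_m\to0$ so that a true sample meets the first condition with probability tending to one.

*True samples.* By Lemma 1, we may write $Y=\bar\tau^{-1/2}LZ$, where $L=\mathrm{chol}\,S$. Write $\mathrm{chol}\,T=T^{1/2}O$ with $O$ unitary. Then $M=LC_0$, where $C_0=\bar\tau^{-1/2}T^{1/2}O$, and $M^{-1}Y=O^*Q$. The pair $(C_0,O^*Q)$ is independent of $L$. By (13),
$$H_{C_0}=O^*DO+O_P(1)\,I+O_P(\sqrt{\eta m}).$$
We have $\mathcal FI=0$, and rotating $Q$ and $D$ together leaves (6) unchanged. Hence $\langle H_{C_0},\mathcal FH_{C_0}\rangle=\mathrm{Tr}(\mathcal F\mathcal K)+o_P(m)$, while $\|H_{C_0}\|^2=O_P(m)$. Lemmas 3 and 4 give
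$$\big(\Psi_{\mathcal F+\epsilon\mathcal I}(M)-\mathrm{Tr}(\mathcal F\mathcal K)\big)/m\xrightarrow{d}\mathcal N(0,2\sigma^2).$$
With $\Phi$ the standard normal distribution function, $\mathbb E_I\varphi(Y)\to\Phi(\sigma/\sqrt8)$.

*Simulated samples.* Take any deterministic sequence $Y_0$, and put $C=\mathrm{chol}\,\widehat R(Y_0)$. The sample $M'Y_0$ has Cholesky factor $M'C$, and its operators $\mathcal K$ and $\mathcal F$ are deterministic. We may assume that they meet the first condition in (17), since otherwise $\varphi=0$.

Write $M'=L'C_1$, where $L'$ is a Bartlett factor independent of $C_1=\bar\tau'^{-1/2}\mathrm{chol}\,T'$. Put $H=H_{C_1C}$. Since $\|C_1-I\|=O_P(\sqrt\eta)$, (13) gives
$$H=D'+H_C+O_P(1)\,I+O_P\big(\sqrt\eta(\sqrt m+\|H_C\|)\big).$$
In particular, $\|H_C\|^2=O_P(m+\|H\|^2)$. Invariance of $D'$ gives $\langle D',\mathcal FH_C\rangle=O_P(\|H_C\|/\sqrt m)$. Using (7) and $\mathcal F\succeq0$, we obtain
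$$\langle H,\mathcal FH\rangle\ge\mathrm{Tr}\,\mathcal F/m-O_P\big(\sqrt\eta(m+\|H\|^2)\big).$$

By Lemma 3 and (12), Lemma 4 applies to $L'$ with $\omega^2=N/N'=1-a/m+o(1/m)$. The term $\epsilon\|H\|^2$ absorbs all errors of order $\sqrt\eta\|H\|^2$, however large $C$ is. Thus
$$\Psi_{\mathcal F+\epsilon\mathcal I}(M'C)\ge\big(\langle\Omega,\mathcal F\Omega\rangle-\omega^2\mathrm{Tr}\,\mathcal F\big)+\beta\,\mathrm{Tr}\,\mathcal F/m-o_P(m).$$
The bracket divided by $m$ tends in law to $\mathcal N(0,2\sigma^2)$. Moreover,
$$\beta\,\mathrm{Tr}\,\mathcal F/m-\mathrm{Tr}(\mathcal F\mathcal K)=\mathrm{Tr}\,\mathcal F^2/m=m\sigma^2+o(m).$$
Hence $\limsup\mathbb E\varphi(M'Y_0)\le\Phi(-\sigma/\sqrt8)$ for every sequence $Y_0$. By (16),
$$\liminf\delta(N',N)\ge\Phi(\sigma/\sqrt8)-\Phi(-\sigma/\sqrt8)=\operatorname{erf}(\sigma/4).\qquad∎$$

**Corollary.** Under the assumptions of Theorem 2, $\delta(N,N)\to0$ if and only if $N/m^2\to\infty$. For $\kappa<\infty$, $\delta(N+k,N)\to0$ if and only if $k\ge(1-o(1))k^\star$, where
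$$k^\star=\begin{cases}N/m,&N\le m^2,\\2\sqrt N-m,&N\ge m^2.\end{cases}$$

*Proof.* We have $\sigma=0$ exactly when $1-a\le\min\operatorname{supp}\nu_\kappa$. This minimum is $0$ for $\kappa\le1$, and $(1-\kappa^{-1/2})^2$ for $\kappa\ge1$. ∎

## 6. EXAMPLES AND NUMERICAL VALUES

Hermitian Toeplitz matrices, the example of [1], span $2m-1$ dimensions. By Theorem 1, $\widehat R_N$ is asymptotically sufficient for them as soon as $N/m\to\infty$, however close to singular the true matrix is. The same holds for banded matrices of bandwidth $o(m)$.

Without structure and with $k=0$, Theorem 2 gives the following limits.

| $\kappa=\lim N/m^2$ | $\sigma^2$ | Limiting deficiency |
|---|---|---|
| $0$ | $1$ | $\operatorname{erf}(1/4)\approx0.276$ |
| $1$ | $1/3$ | $\operatorname{erf}(1/(4\sqrt3))\approx0.162$ |
| large | $\sim1/(2\kappa)$ | $\sim(8\pi\kappa)^{-1/2}$ |

For $\kappa=1$, the substitution $\lambda=4\sin^2\phi$ gives $\sigma^2=\frac2\pi\int_{-\pi/6}^{\pi/6}\cos^2(3\phi)\,d\phi=1/3$.

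The proof explains these values when $\kappa>0$. A user of $\widehat R$ alone faces a normalized shape error of variance about $1+1/m$ in every direction. A user of the raw sample also knows $\mathcal K$, and faces the covariance $\mathcal I+\mathcal K$. Added noise imitates the directions where $\mathcal K$ exceeds $1/m$. The remaining directions produce the loss.

## 7. CONCLUSION

For complex t-distributed data with fixed, known degree of freedom, $m\to\infty$ and $N/m\to\infty$, we determined what the first step of a two-step scatter estimator discards. It asymptotically loses nothing for structures of dimension $o(m^2)$. Without structure, the loss has an explicit limit, which is positive unless $N\gg m^2$, and about $N/m$ extra observations always suffice to repair it.

These results concern the best possible second step. They do not assert that the particular weighted least squares step of [1] remains optimal in high dimension. The cases of bounded $N/m$ and of unknown degree of freedom are not treated.
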